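Claude

*Autonomous unpublished manuscript*

*Research Note*

# Deciding Which Axioms Characterize Decomposable Dependency Models

## Abstract

Decomposable dependency models are characterized by adding de Campos's strong chordality to the Pearl–Paz axioms, whereas Pearl's very similar chordality axiom is not enough. We give an algorithm that decides, for any finite set of axioms of this kind, whether it characterizes the decomposable models. We also show that it is decidable whether one axiom follows from others in all decomposable models. Both results are close to the limit of what is possible: if the two separating variables in the chordality axiom are replaced by three, it becomes undecidable whether a set of axioms characterizes the corresponding class.

## 1. Introduction

A graphical model encodes conditional independence relationships in a graph. The decomposable models, those represented by chordal graphs, are particularly convenient for estimation and for the propagation of evidence (Pearl, 1988), and there has been interest in describing them in terms of independence alone.

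Pearl and Paz (1985) found five axioms that characterize the models represented by undirected graphs. Pearl (1988) gave a sixth, chordality, which holds in every decomposable model. De Campos (1996) showed that it also holds in some other models, and that a slight modification, strong chordality, yields an exact characterization. Each candidate needed its own proof or counterexample.

This suggests a question that, to our knowledge, has not been raised: can every proposed characterization be settled mechanically? There is reason to expect that it cannot. The axioms quantify over sets of variables, they must be tested on graphs of all sizes, and even first-order properties of finite chordal graphs form an undecidable theory. The purpose of this paper is to show that the answer is nevertheless positive, both for the decomposable models and for every subclass defined by finitely many further axioms.

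Our approach is to study smallest counterexamples. Inside the class of chordal graphs we bound their size explicitly. Outside it we determine their structure: they are joins of chordal graphs with small cliques. Decomposability is essential here. Chordality excludes the complete bipartite graph $K_{2,2}$ from the marginals of a model, and for the axiom that excludes $K_{2,3}$ the same problem is undecidable.

Section 2 specifies what we mean by an axiom. Section 3 studies two operations that preserve axioms. Section 4 proves the decidability results, and Section 5 the undecidability results. Section 6 compares them with earlier work, and Section 7 mentions some open problems.

## 2. Preliminaries

Graphs are finite, undirected and non-empty. For disjoint sets of nodes of a graph $G=(U,E)$, the statement $I(X,Y|Z)$ is true if every chain from $X$ to $Y$ meets $Z$. Pearl and Paz (1985) proved that a dependency model arises in this way if, and only if, it satisfies symmetry, decomposition, strong union, intersection and transitivity. Following de Campos, we call these axioms C1–C5. We always assume them, and so we identify models with graphs.

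We write $N(D)$ for the set of nodes outside $D$ with a neighbour in $D$, $N[v]$ for $N(v)\cup\{v\}$, and $G-D$ for the subgraph induced by $U\setminus D$. A set is *complete* if its nodes are pairwise adjacent, and a *clique* is a maximal complete set. The *join* of several disjoint graphs, called its *factors*, is obtained by adding all the edges between different factors.

A graph is *chordal* if it has no chordless cycle of length at least four, and its model is then called *decomposable*. A chordal graph has a *join tree* (Gavril, 1974). This is a tree $T$ on the set of cliques in which the cliques containing any node $v$ form a subtree $T_v$. Two nodes are adjacent exactly when their subtrees meet. We call the edges of $T$ *links*, and for a link $e$ between $K$ and $K'$ we put $S_e=K\cap K'$.

**Definition 1** *An axiom consists of a finite list of node variables and set variables, and a formula*

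$$I(X_1,Y_1|Z_1)\text{ and }\dots\text{ and }I(X_p,Y_p|Z_p)\ \Rightarrow\ I(X'_1,Y'_1|Z'_1)\text{ or }\dots\text{ or }I(X'_q,Y'_q|Z'_q),$$

*whose arguments are unions of variables, with no variable occurring twice in one statement. An assignment gives the variables pairwise disjoint sets of nodes as values, a single node for each node variable. It is a violation if all $p$ premises are true and all $q$ conclusions are false. A graph satisfies the axiom if it admits no violation.*

Disjointness is only a normal form. In particular, the property "$G$ satisfies $\varphi$ or $G$ satisfies $\varphi'$" is expressed by finitely many axioms. A pair of violations is a single assignment to the common refinement of the two lists of variables. We write one axiom for each way in which the node variables of either list can coincide with, belong to, or avoid the variables of the other.

C1–C5 have the form of Definition 1, and so do the following two axioms.

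(C6) Strong Chordality:
$I(\alpha,\beta|Z\cup\gamma\cup\delta)$ and $I(\gamma,\delta|Z\cup W\cup\alpha\cup\beta)\Rightarrow I(\alpha,\beta|Z\cup\gamma)$ or $I(\alpha,\beta|Z\cup\delta)$.

(C7) Chordality:
$I(\alpha,\beta|\gamma\cup\delta)$ and $I(\gamma,\delta|\alpha\cup\beta)\Rightarrow I(\alpha,\beta|\gamma)$ or $I(\alpha,\beta|\delta)$.

De Campos writes the second premise of C6 as $I(\gamma,\delta|U\setminus\{\gamma,\delta\})$. By strong union, his premise holds exactly when ours holds for some $W$, so the two versions are equivalent.

**Theorem 1 (de Campos, 1996)** *A graph satisfies C6 if, and only if, it is chordal.*

**Definition 2** *A set of axioms $\Phi$ characterizes a class of graphs if the graphs satisfying every member of $\Phi$ are exactly those in the class.*

## 3. Operations that Preserve Axioms

For a proper subset $D$ of $U$, the *marginal* $G/D$ is the graph on $U\setminus D$ in which two nodes are adjacent if $G$ has a chain between them whose interior lies in $D$. Every new edge has both ends in $N(D)$. The marginal is *proper* if $D\neq\emptyset$.

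A statement about subsets of $U\setminus D$ has the same truth value in $G$ and in $G/D$ (see S. Li, 2008, Lemma 4.1). Hence a violation in $G/D$ is a violation in $G$, which gives the following known fact.

**Lemma 1** *An axiom satisfied by $G$ is satisfied by every marginal of $G$. In particular, marginals of chordal graphs are chordal.*

Axioms can describe marginals exactly. Let $V$ be the union of all the variables of an axiom, and abbreviate $I(X,Y|V\setminus(X\cup Y))$ to $[X,Y]$. This statement says that the marginal on the assigned nodes has no edge between $X$ and $Y$. For example, given a graph $J$, take its nodes as node variables, the premises $[u,v]$ for its non-adjacent pairs, and the conclusions $[u,v]$ for its edges. This axiom says that no marginal is isomorphic to $J$.

Deleting nodes does not preserve axioms in general. It does so when the nodes can be folded onto another node in enough ways. Folding is a standard device in the theory of graph retracts (Hell & Nešetřil, 2004).

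**Lemma 2** *Suppose that more than $s$ nodes $u\notin D$ satisfy $N(D)\subseteq N[u]$. Then every axiom with at most $s$ node variables that is satisfied by $G$ is satisfied by $G-D$.*

**Proof:** Take a violation in $G-D$, and choose such a node $u$ that is not the value of a node variable. Let $\rho$ send $D$ to $u$ and fix every other node. The ends of an edge of $G$ are sent to adjacent or equal nodes of $G-D$.

Let $X,Y,Z\subseteq U\setminus D$ be disjoint. A chain in $G$ from $\rho^{-1}(X)$ to $\rho^{-1}(Y)$ avoiding $\rho^{-1}(Z)$ is sent to a walk in $G-D$ from $X$ to $Y$ avoiding $Z$. Conversely, a chain of the second kind is already a chain of the first kind. So replacing each value by its preimage preserves the truth value of every statement. The node variables are unchanged, and we obtain a violation in $G$. □

Next we identify the non-decomposable models that are minimal under marginalization.

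**Lemma 3** *Let $G$ be a non-chordal graph. All the proper marginals of $G$ are chordal if, and only if, $G$ is a join of chordal graphs.*

**Proof:** Let $G$ be such a join, and let $v$ belong to the factor $H$. In $G/v$ the nodes of the other factors are adjacent to all other nodes, and the remaining nodes, if any, induce $H/v$. So $G/v$ is chordal. Every proper marginal is a marginal of some $G/v$, and Lemma 1 applies.

Conversely, suppose that every $G/v$ is chordal. Then $G$ has no chordless cycle of length $n\geq5$, because for $v$ on such a cycle $G/v$ would have one of length $n-1$. Now $G$ is the join of the subgraphs induced by the connected components of its complement $\overline G$. It remains to show that none of them has a chordless 4-cycle.

A chordless 4-cycle of $G$ is the same thing as two edges of $\overline G$ at distance at least two in $\overline G$. Suppose that some component contains such a pair. Choose a pair $e,f$ whose distance $d\geq2$ is least, and a shortest chain $x_0\dots x_d$ of $\overline G$ from $e$ to $f$. If $d\geq3$, the edges $e$ and $x_{d-1}x_d$ contradict this choice. So $d=2$. In $G$, the node $x_1$ is non-adjacent to one end of $e$ and to one end of $f$. Hence neither $e$ nor $f$ becomes an edge in $G/x_1$, and the 4-cycle remains chordless there, a contradiction. □

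## 4. Deciding Characterizations of Decomposable Models

We begin with implications between axioms in decomposable models.

**Theorem 2** *Let $\Phi$ be a set of axioms, each with at most $s$ node variables. Let $\psi$ be an axiom with $k$ node variables, $p$ premises and $q$ conclusions, and put $t=\max(k+2q,2)$ and $a=2^{p+1}t$. If some chordal graph satisfies $\Phi$ and violates $\psi$, then there is one with fewer than*

$$(at+s+2)^{t^a}$$

*nodes.*

**Proof:** Let $G$ be such a graph with the fewest nodes, and fix a violation of $\psi$. For each conclusion $I(X',Y'|Z')$ choose a shortest chain from $X'$ to $Y'$ avoiding $Z'$. These chains have no chords. Call their ends and the values of the node variables *terminals*; if there are none, declare one arbitrary node a terminal. There are at most $t$ terminals. Let $R$ consist of the terminals and all the nodes of the chosen chains.

For the $j$-th premise, let $A_j$ be the set of nodes reachable from $X_j$ by chains avoiding $Z_j$, and let $B_j=U\setminus(A_j\cup Z_j)$. Then $X_j\subseteq A_j$, $Y_j\subseteq B_j$, and no edge joins $A_j$ to $B_j$. Define the *type* of a complete set $S$ to be $\{j\mid S\cap A_j\neq\emptyset\}$. There are at most $2^p$ types. The minimality of $G$ has two consequences.

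(i) *If $S$ and $S'$ are complete sets of the same type, every non-empty set $D$ with $N(D)\subseteq S\cup S'$ contains a terminal.*

Suppose that $D$ contains none. If $j$ belongs to the common type, $S\cup S'$ avoids $B_j$; otherwise it avoids $A_j$. So $G/D$ has no edge between $A_j\setminus D$ and $B_j\setminus D$. Remove $D$ from the values of the set variables. The premises are then true in $G/D$. The conclusions are still false in $G$, as the chosen chains show, and hence in $G/D$. By Lemma 1, $G/D$ is a smaller example, a contradiction.

(ii) *If $v\notin R$, at most $s$ nodes $u\neq v$ satisfy $N[v]\subseteq N[u]$.*

Otherwise the chordal graph $G-v$ satisfies $\Phi$, by Lemma 2. It also violates $\psi$, because deleting $v$ creates no chains and leaves the chosen ones intact.

Next we cover $G$ with at most $a$ cliques. If $G$ is complete, (i) shows that every node is a terminal, and we are done. Otherwise let $T$ be a join tree, and mark, for each terminal, one clique containing it. A leaf $K$ of $T$ contains a node $v$ that lies in no other clique. By (i), with $D=\{v\}$ and $S=S'=K$, this node is a terminal. So every leaf is marked, and there are at most $t$ leaves. Mark also the cliques of degree at least three in $T$, of which there are fewer than $t$. The unmarked cliques form fewer than $2t$ paths in $T$, each linked to a marked clique at both ends.

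Fix one of these paths. The subtrees $T_v$ contained in it are intervals. Suppose that $2^p$ of them are pairwise disjoint. Choose $2^p+1$ links along the path, allowing the two that attach it to marked cliques, so that one of these intervals lies between any two consecutive chosen links. For two chosen links $e,e'$, the sets $S_e$ and $S_{e'}$ have the same type. Let $D$ be the set of nodes whose subtrees lie entirely between $e$ and $e'$. It is non-empty and contains no terminal. The subtree of a node in $N(D)$ meets this portion of $T$ and also leaves it, so $N(D)\subseteq S_e\cup S_{e'}$. This contradicts (i).

A family of intervals with at most $2^p-1$ pairwise disjoint members can be met by $2^p-1$ points. We mark such a set of cliques in each path. Now at most $2t\cdot2^p=a$ cliques are marked, and every node belongs to a marked clique. A chordless chain has at most two nodes in each clique, so $|R|\leq at$.

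Finally we count the nodes. Root $T$ at a marked clique. For a node $v$, consider the nearest common ancestor of the marked cliques in $T_v$. It belongs to $T_v$. It is also marked, since it either is one of them or has at least two children. Call it the *home* of $v$. List the marked cliques as $K_1,\dots,K_b$, with descendants before ancestors. Let $V_i$ be the set of nodes with home $K_i$, and put $n_i=|V_1\cup\dots\cup V_i|$ and $n_0=0$.

Fix $i$, and let $L$ be the set of nodes whose subtrees consist of proper descendants of $K_i$. Then $|L|\leq n_{i-1}$. A node $v\in V_i$ is adjacent to $w\in L$ exactly when $T_v$ contains the top clique of $T_w$. The descendants of $K_i$ are covered by at most $t$ paths going down from $K_i$, and $T_v$ meets each of these in an initial part. So $N[v]\cap L$ takes at most $(n_{i-1}+1)^t$ values as $v$ ranges over $V_i$.

Suppose that $v,v'\in V_i$ give the same value. We claim that one of $N[v]$, $N[v']$ contains the other. Both contain $K_i$. The subtree of a node outside $K_i\cup L$ avoids $K_i$ and its descendants. The part of $T_v$ outside $K_i$ and its descendants has no marked clique, so it is an initial part of the path from the parent of $K_i$ to the root. The same holds for $T_{v'}$. One of these two parts contains the other, which proves the claim.

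By (ii), a set of nodes whose neighbourhoods $N[\cdot]$ are linearly ordered by inclusion has at most $s+1$ members outside $R$. Therefore

$$n_i\leq n_{i-1}+at+(s+1)(n_{i-1}+1)^t .$$

With $c=at+s+2$, this gives $n_i+1\leq c\,(n_{i-1}+1)^t$. As $b\leq a$, we conclude that $|U|+1=n_b+1\leq c^{1+t+\dots+t^{b-1}}\leq c^{t^a}$. □

A proposed characterization may also fail by admitting a non-chordal graph. This happens with C7, which holds in the join of a 4-cycle and a single node, since no two nodes separate that graph. Every failure of this kind has a witness of a similar shape.

**Theorem 3** *Let $\Phi$ be a set of axioms, each with at most $s$ node variables. A smallest non-chordal graph satisfying $\Phi$, if there is one, is a join of chordal graphs whose cliques have at most $s+1$ nodes.*

**Proof:** Let $G$ be such a graph. By Lemmas 1 and 3 it is a join of chordal graphs, and we may take every factor to have a connected complement. A join of chordal graphs is non-chordal exactly when at least two factors are not complete.

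Suppose that a factor $H$ has a clique $K$ with $|K|\geq s+2$. As the complement of $H$ is connected, no node of $H$ is adjacent to all the others. In particular, $K$ is linked to some clique $K'$ in a join tree of $H$. Put $S=K\cap K'$, and choose $x\in K\setminus S$ and $y\in K'\setminus S$. Removing the link splits the nodes of $H-S$ into two sets, $P\ni x$ and $P'\ni y$, with no edge between them.

Assume that $P\neq\{x\}$. If $P\not\subseteq K$, let $D=P\setminus K$. Otherwise let $D$ consist of one node of $P$ different from $x$. In both cases every node of $N(D)$ lies in $K$ or in another factor. So $N(D)\subseteq N[u]$ for each of the at least $s+1$ nodes $u\in K\setminus D$, and $G-D$ satisfies $\Phi$ by Lemma 2. But $G-D$ is not chordal, because it still contains $x$, $y$ and another factor that is not complete. This contradicts minimality.

Hence $P=\{x\}$ and $K=S\cup\{x\}$. It follows that $|K'|\geq|S|+1\geq s+2$, and the same argument gives $P'=\{y\}$. Then every node of the non-empty set $S$ is adjacent to all the other nodes of $H$, a contradiction. □

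None of these joins can be dispensed with as a test case.

**Proposition 1** *For every non-chordal join $G$ of chordal graphs, there is a finite set of axioms satisfied by all chordal graphs, by $G$, and, up to isomorphism, by no other graph.*

**Proof:** Let $G$ have $n$ nodes. The axiom with $n+1$ node variables, no premises and no conclusions says that there are at most $n$ nodes. Take the axioms expressing its disjunction with C6. For each non-chordal graph $J\not\cong G$ with at most $n$ nodes, add the axiom saying that $J$ is not a marginal. Chordal graphs satisfy all these axioms by Lemma 1, and $G$ does so by Lemma 3. Any other non-chordal graph has more than $n$ nodes or is one of the graphs $J$. □

We can now prove the main result. It uses two published facts about the graph parameter called clique-width.

- A graph of treewidth at most $s$ has clique-width at most $2^{s+1}+1$ (Courcelle & Olariu, 2000).
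- There is an algorithm which, given $w$ and a monadic second-order sentence, decides whether some graph of clique-width at most $w$ satisfies the sentence (Courcelle & Engelfriet, 2012). Such a sentence may use adjacency and may quantify over nodes and sets of nodes.

**Theorem 4** *There is an algorithm that decides whether a given finite set of axioms $\Phi$ characterizes the decomposable models. More generally, given finite sets $\Phi$ and $\Psi$, it decides whether $\Phi$ characterizes the decomposable models that satisfy $\Psi$.*

**Proof:** The first assertion is the case $\Psi=\emptyset$. We have to check three conditions:

(a) every chordal graph satisfying $\Psi$ satisfies each member of $\Phi$;

(b) every chordal graph satisfying $\Phi$ satisfies each member of $\Psi$;

(c) no non-chordal graph satisfies $\Phi$.

Theorem 2 reduces (a) and (b) to finite searches.

For (c), let $s$ bound the number of node variables in the members of $\Phi$, and put $w=2^{s+1}+1$. The factors in Theorem 3 have treewidth at most $s$, and hence clique-width at most $w$. So does their join: to join two graphs we give each a single label, the two labels being different, and connect these labels. Thus (c) fails exactly when some graph of clique-width at most $w$ satisfies $\Phi$ and violates C6.

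This is a monadic second-order property, because $I(X,Y|Z)$ holds exactly when some set $A\supseteq X$, disjoint from $Y\cup Z$, has $N(A)\subseteq Z$. So (c) is decidable too. □

## 5. Limits of Decidability

One might suspect that Theorem 4 merely reflects a weakness of the language of axioms. To see that it does not, let $\Gamma=\gamma_1\cup\dots\cup\gamma_r$, and consider the following axiom in the variables $\alpha,\beta,\gamma_1,\dots,\gamma_r$ and $Z$.

($\mathrm{Ch}_r$) $r$-Chordality:
$I(\alpha,\beta|Z\cup\Gamma)$ and $[\gamma_i,\gamma_j]$ for all $i<j$ $\ \Rightarrow\ I(\alpha,\beta|Z\cup(\Gamma\setminus\gamma_i))$ for some $i$.

In the marginal on the assigned nodes, a violation says that $\alpha$ and $\beta$ are non-adjacent, that the $\gamma_i$ are pairwise non-adjacent, and that each $\gamma_i$ is adjacent to both $\alpha$ and $\beta$. So a graph satisfies $\mathrm{Ch}_r$ exactly when none of its marginals has an induced $K_{2,r}$. Marginalization can shorten any chordless cycle to a 4-cycle. Hence $\mathrm{Ch}_2$, which is C7 with an extra conditioning set, characterizes the decomposable models, and $\mathrm{Ch}_1$ characterizes a subclass of them.

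**Theorem 5** *Fix $r\geq1$. The problem of whether a finite set of axioms characterizes the same class as $\mathrm{Ch}_r$ is decidable if $r\leq2$ and undecidable if $r\geq3$.*

We use the theorem of Gurevich and Koryakov (1972): it is undecidable whether a finite set of Wang tiles admits a *periodic* tiling of the plane, one invariant under a horizontal and a vertical translation. Encoding undecidable problems by prescribing the neighbourhoods in a graph is an old idea (Winkler, 1983). We need a version that produces *claw-free* graphs, in which no node has three pairwise non-adjacent neighbours.

A *pattern* is a pair $(F,Q)$, where $F$ is a graph and $Q$ is a set of its nodes. A graph *contains* the pattern if it has an induced copy of $F$ in which the nodes of $Q$ have no neighbours outside the copy. It *avoids* a set of patterns if it contains none of them.

**Lemma 4** *From a finite set of tiles we can compute a finite set $\mathcal P$ of patterns with two properties. If some graph avoids $\mathcal P$, there is a periodic tiling. If there is a periodic tiling, then for every $r$ some non-chordal claw-free graph with $r$ pairwise non-adjacent nodes avoids $\mathcal P$.*

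**Proof:** A *label* is a triple $(\tau,i,j)$, where $\tau$ is a tile and the coordinates $i,j$ are integers modulo 3. Number the labels from $1$ to $m$. Call a clique with at least three nodes a *cell*, and call a graph a *code* if the following conditions hold.

1. Every node lies in exactly one cell and has at most one neighbour outside it.
2. Every cell has $4+\ell$ nodes for some $1\leq\ell\leq m$. It is then said to carry label $\ell$.
3. Exactly four edges leave a cell with coordinates $(i,j)$. They lead to cells with coordinates $(i+1,j)$, $(i-1,j)$, $(i,j+1)$ and $(i,j-1)$, called its east, west, north and south neighbours.
4. The tile of each cell matches those of its east and north neighbours. The east neighbour of its north neighbour is the north neighbour of its east neighbour.

In a code, all degrees are at most $d=m+4$. Whether the conditions hold at a node and its cell can be read from the ball of radius 10 around that node. Put in $\mathcal P$ the patterns $(F,\emptyset)$ in which $F$ has $d+2$ nodes, one of them adjacent to all the others. Add the patterns $(F,Q)$ in which $F$ has degrees at most $d$, all its nodes are within distance 10 of a node $v$ at which the conditions fail, and $Q$ is the set of nodes within distance 9 of $v$. A copy of such a pattern is precisely a ball of radius 10. So the graphs avoiding $\mathcal P$ are the codes.

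In a code, "east" and "north" are commuting permutations of the finite set of cells, with inverses "west" and "south". Fix a cell, and place at $(x,y)$ the tile reached from it by $x$ steps east and $y$ steps north. This is a periodic tiling.

Conversely, a periodic tiling gives a tiling of an $n\times n$ torus for arbitrarily large multiples $n$ of 3. Replace each square by a complete set of the size prescribed by its label. Connect neighbouring squares by single edges, using four distinct nodes of each set. No connecting edge lies in a triangle, so the result is a code.

The neighbours of any node form a complete set together with at most one further node, so this code is claw-free. The four cells around a corner contain a chordless 8-cycle. Each cell has a node with no outside neighbour, which gives $n^2$ pairwise non-adjacent nodes. □

**Proof of Theorem 5:** For $r\leq2$, apply Theorem 4 with $\Psi=\{\mathrm{Ch}_r\}$. Let $r\geq3$. Given a set of tiles, compute $\mathcal P$ and consider the following property of a graph $G$.

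($*$) *Whenever a marginal $G'$ of $G$ has an induced $K_{2,r}$ with two-node side $\{\alpha,\beta\}$, the graph $G'-\{\alpha,\beta\}$ avoids $\mathcal P$.*

First we express ($*$) by axioms. For $(F,Q)\in\mathcal P$, list the finitely many graphs $J$ such that:

- the nodes of $J$ are covered by an induced $K_{2,r}$, with two-node side $\{\alpha,\beta\}$, and an induced copy of $F$ containing neither $\alpha$ nor $\beta$;
- the only neighbours that nodes of $Q$ may have outside this copy are $\alpha$ and $\beta$.

For each $J$, take its nodes as node variables, together with a set variable $Z$. The premises are $[u,v]$ for the non-adjacent pairs of $J$, and $[u,Z]$ for $u\in Q$. The conclusions are $[u,v]$ for the edges of $J$. A violation of one of these axioms is exactly a failure of ($*$), with $Z$ standing for the remaining nodes of $G'$. Let $\Phi$ be the set of all of them.

Every graph satisfying $\mathrm{Ch}_r$ satisfies $\Phi$ vacuously. If some graph satisfies $\Phi$ and violates $\mathrm{Ch}_r$, then ($*$) supplies a graph avoiding $\mathcal P$, so there is a periodic tiling.

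Conversely, suppose that there is a periodic tiling, and let $H$ be the graph given by Lemma 4. Every marginal $H/D$ is claw-free. Indeed, suppose that $x$ has pairwise non-adjacent neighbours $y_1,y_2,y_3$ in $H/D$. Take chains from $x$ to each $y_i$ with interior in $D$, and let $z_i$ be the node following $x$. If $z_i$ and $z_j$ were equal or adjacent, with $i\neq j$, then $y_i$ and $y_j$ would be adjacent in $H/D$. So $x,z_1,z_2,z_3$ form a claw in $H$, which is impossible. As $r\geq3$, no marginal of $H$ has an induced $K_{2,r}$.

Let $G$ be the join of $H$ with two non-adjacent nodes $\mu,\nu$. It has an induced $K_{2,r}$, so it violates $\mathrm{Ch}_r$. We check ($*$) for each marginal $G/D$.

- If $D$ contains $\mu$ or $\nu$, then $G/D$ is complete.
- If $D$ is a non-empty set of nodes of $H$, then $\mu$ and $\nu$ are adjacent to all other nodes of $G/D$, and so lie in no induced $K_{2,r}$. The remaining nodes, if any, induce $H/D$, which has no induced $K_{2,r}$ either.
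- If $D=\emptyset$, an induced $K_{2,r}$ must contain $\mu$ or $\nu$. Each of these is non-adjacent only to the other, so $\{\alpha,\beta\}=\{\mu,\nu\}$. Then $G-\{\alpha,\beta\}=H$ avoids $\mathcal P$.

Thus $G$ satisfies $\Phi$. Therefore $\Phi$ and $\mathrm{Ch}_r$ characterize the same class exactly when there is no periodic tiling. □

The proof shows that, over all undirected graphs, it is undecidable whether the fixed axiom $\mathrm{Ch}_3$ follows from a given finite set of axioms. So no computable bound like that of Theorem 2 holds without chordality.

The form of the axioms matters as well. A premise such as $I(\gamma,\delta|U\setminus\{\gamma,\delta\})$ can be brought into the form of Definition 1, as we did for C6. Unrestricted reference to $U$ changes the answer.

**Proposition 2** *If the arguments of statements may involve complements in $U$, it is undecidable whether a finite set of axioms characterizes the decomposable models.*

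**Proof:** For a pattern $(F,Q)$, take the nodes of $F$ as node variables, with union $V$. The premises are $I(u,v|U\setminus\{u,v\})$ for the non-adjacent pairs, and $I(u,U\setminus V|V\setminus u)$ for $u\in Q$. The conclusions are $I(u,v|U\setminus\{u,v\})$ for the edges. A graph violates this axiom exactly when it contains the pattern.

For every pattern in $\mathcal P$, form the disjunction of this axiom with C6, as in Section 2. The resulting axioms are satisfied exactly by the chordal graphs and the graphs avoiding $\mathcal P$. By Lemma 4, they characterize the decomposable models exactly when there is no periodic tiling. □

## 6. Relationships with other Decision Problems

The classical implication problem for conditional independence (Geiger & Pearl, 1993) concerns individual statements about a fixed set of variables. For graphs it is a finite problem. For probability distributions it is undecidable (C. T. Li, 2023; Kühne & Yashfe, 2022), because the variables may have arbitrarily many states.

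In our problem the hypotheses are axioms, required to hold under every assignment in a graph of unknown size. This is also what separates Theorem 2 from testing the validity of a single axiom. When $\Phi$ is empty, we may simply delete all the nodes outside $R$. In general, doing so creates violations of $\Phi$.

General results of logic do not give Theorem 4 directly. Chordal graphs have unbounded clique-width (Golumbic & Rotics, 2000). Their first-order theory is undecidable by Trakhtenbrot's theorem, since every finite graph can be interpreted in a split graph. The result closest in spirit is that of Feder and Vardi (1998), who decide containment between the colouring problems definable in monotone monadic SNP without inequality. Violating an axiom is also a colouring problem. However, it involves single nodes, the absence of edges and the existence of chains, and Theorem 5 shows that containment between such problems is undecidable on arbitrary graphs.

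De Campos (1996) gives two further axioms for decomposable models, clique-separability and completeness. These use inner quantifiers over sets, together with $U$, and fall outside Definition 1. By Proposition 2, no algorithm can handle a language that allows these devices freely.

## 7. Concluding Remarks

The success of strong chordality and the failure of Pearl's chordality are two instances of a decidable problem. Whenever a finite set of axioms fails to characterize the decomposable models, the failure can be seen on a chordal graph of bounded size or on a join of chordal graphs with bounded cliques. For the next axiom in the same family, no algorithm exists.

Our procedure is not practical. The bound in Theorem 2 is polynomial in $s$ but triply exponential in the size of $\psi$, and we have not determined the exact complexity of the problem. We also leave open whether implication between axioms remains decidable within the decomposable models when complements in $U$ are allowed. Proposition 2 does not settle this, because its counterexamples are not chordal. A positive answer would cover classes that are not closed under marginalization, such as forests and chordal graphs with cliques of bounded size.
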